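\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\| #1 \|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption A}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{On the relative entropy lost between sampling times, for reference diffusions with a semiconvex potential}
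\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we identify what governs the speed at which the relative entropies of finite-dimensional marginals converge to the relative entropy $R(\mu||P)$ on $C([0,T];\R^d)$. The measure $\mu$ is any law of finite entropy. The bridges of $P$ are Brownian bridges weighted by a semiconvex potential satisfying smoothness and growth conditions; examples are Wiener measure and the double-well diffusion. For small $h$, the largest error over partitions of mesh at most $h$ is equivalent to the error in the Moreau--Yosida regularization of $R(\cdot||P)$ at scale $h^2$, for an $L^2$ Wasserstein distance. The constants are independent of $\mu$, $d$ and $T$. This largest error, divided by $h^2$, converges to $1/24$ of a possibly infinite Fisher information, and the limit is zero only when $\mu$ and $P$ have the same bridges.
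\end{abstract}

\section{Introduction}

In this paper we study how much of the relative entropy $R(\mu||P)$ between two path measures is lost when the paths are observed at finitely many times. MacLaurin and Faugeras \cite{MF} represent $R(\mu||P)$, for a diffusion $P$, as a supremum over partitions $\sigma$ of conditional versions of the action of Dawson and G\"artner \cite{DG}. Their aim is to make the rate function of Sanov's Theorem easier to compute. The representation rests on the identity
\begin{equation}\label{eq:sup}
R(\mu||P)=\sup_\sigma R_\sigma(\mu||P),
\end{equation}
where $R_\sigma$ is the relative entropy of the marginals at the times in $\sigma$ \cite[Theorem 3]{MF}. This identity holds for every $\mu$, and it comes with no rate. We ask which property of $\mu$ is measured by the rate.

For the reference measures described below, the answer is the modulus of lower semicontinuity of $R(\cdot||P)$ at $\mu$. Suppose that we may move the paths in any way that keeps their endpoints, paying about $\pi^2/h^2$ per unit of mean square displacement in $L^2[0,T]$. We prove that the best net decrease of entropy is, up to numerical factors, the entropy lost by sampling at mesh $h$. No Markov property or regularity is asked of $\mu$. It follows that, for $0<p\le2$, the loss is $O(h^p)$ exactly when the entropy satisfies a one-sided H\"older estimate at $\mu$ with exponent $2p/(2+p)$. We also find the exact coefficient of $h^2$, and show that a faster rate occurs only when nothing is lost at all.

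Earlier quantitative work concerns particular classes of $\mu$. When the diffusion coefficients differ, $R_\sigma$ diverges, and its growth defines the specific relative entropy; see \cite{BU}. Yao, Kim and Schiebinger \cite{YKS1,YKS2} estimate the error of multi-marginal Schr\"odinger bridges, which retain only the one-time marginals at the times of $\sigma$. Mulcahy and Pal \cite{MP} compare Schr\"odinger bridges with diffusions at small noise. These works derive estimates from smoothness assumptions. To our knowledge there has been no converse theorem for \eqref{eq:sup} over all laws of finite entropy, even when $P$ is Wiener measure. The linear prototypes of our results are the direct, inverse and saturation theorems for piecewise constant approximation \cite{DL}, and the formula of Bourgain, Brezis and Mironescu \cite{BBM}.

The main tool is a localization inequality for the relative entropy. It splits an optimal displacement of the paths into two parts, each of which is invisible on one partition. It combines the displacement convexity of McCann \cite{McC} with an identity modelled on the IMS localization formula for Schr\"odinger operators \cite{CFKS}. Our class of reference measures contains diffusions with unit diffusion matrix and gradient drift, subject to conditions on an associated potential. We do not treat the general coefficients allowed in \cite{MF}.

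\section{Outline of Main Results}

We write $\T=C([0,T];\R^d)$, with supremum norm $\norm{\cdot}$, and $\M(\T)$ for its Borel probability measures. The norm and inner product of $L^2=L^2([0,T];\R^d)$ are $\norm{\cdot}_2$ and $\langle\cdot,\cdot\rangle$. As in \cite{MF}, $\J_*$ is the family of finite subsets of $[0,T]$ containing $0$ and $T$. For $\sigma\in\J_*$, let $h_\sigma(t)$ be the length of the cell of $\sigma$ containing $t$, and let $|\sigma|$ be the largest such length. The restriction of a path $x$ to $\sigma$ is $x_\sigma\in\T_\sigma=(\R^d)^\sigma$. The corresponding marginal of $\mu$ is $\mu_\sigma$, and $R_\sigma(\mu||P)=R(\mu_\sigma||P_\sigma)$.

The following assumption on $P\in\M(\T)$ is in force throughout.

\begin{assumption}
There is a function $U:[0,T]\times\R^d\to[0,\infty)$, continuous together with its first two space derivatives, and there are constants $K,C_U\ge0$, such that
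\[
\nabla^2U\ge-K\,\Id,\qquad |\nabla U|\le C_U(1+U).
\]
Given $(X_0,X_T)$, the law $P$ has density proportional to $e^{-V}$ with respect to the Brownian bridge, where $V(x)=\int_0^TU(t,x_t)\,dt$.
\end{assumption}

Wiener measure, with any initial law, corresponds to $U=0$ and $K=0$. By the formulas of Girsanov and It\^o, a non-explosive diffusion $dX_t=\nabla\Phi(t,X_t)dt+dB_t$ with smooth $\Phi$ has bridges of this form, with
\[
U=\partial_t\Phi+\tfrac12|\nabla\Phi|^2+\tfrac12\tr\nabla^2\Phi+\text{constant}.
\]
The conditions on $U$ hold, for instance, for the one-dimensional drifts $-x$ and $x-x^3$.

\begin{definition}
Let $R(\mu||P)<\infty$. The sampling errors of $\mu$ are
\[
\Delta_\sigma=R(\mu||P)-R_\sigma(\mu||P),\qquad
\Delta(h)=\sup\{\Delta_\sigma:\sigma\in\J_*,\ |\sigma|\le h\}.
\]
Let $\W(\mu,\nu)^2$ be the infimum of $\Exp\norm{X-Y}_2^2$ over couplings of $\mu$ and $\nu$ with $X_0=Y_0$ and $X_T=Y_T$. It is infinite if no such coupling exists. For $\lambda>0$, the Moreau--Yosida gap of $\mu$ is
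\[
G(\lambda)=R(\mu||P)-\inf_{\nu\in\M(\T)}\left\{R(\nu||P)+\lambda\W(\mu,\nu)^2\right\}.
\]
\end{definition}

Let $\alpha_h$ consist of $0$, $T$ and the points of $h\mathbb{Z}$ between them. Define $\beta_h$ in the same way from $h(\mathbb{Z}+\frac12)$. Our first result says that these two interlaced partitions control all the others, and that they measure $G$.

\begin{theorem}\label{thm:main}
Suppose that Assumption A holds and $R(\mu||P)<\infty$. Let $h>0$ satisfy $Kh^2<\pi^2$, and put $\lambda_h=\pi^2/h^2+K/4$. Then
\begin{equation}\label{eq:main}
\frac13\left(1-\frac{Kh^2}{\pi^2}\right)\Delta(h)\ \le\ G(\lambda_h)\ \le\ \Delta_{\alpha_h}+\Delta_{\beta_h}\ \le\ 2\Delta(h).
\end{equation}
\end{theorem}

The second result involves the Fisher information $\I(\mu||P)\in[0,\infty]$ of Definition \ref{def:fisher}. When finite, it equals $\Exp^\mu\norm{\xi}_2^2$, where $\xi$ is a weak gradient of $\log\frac{d\mu}{dP}$ with the endpoints held fixed. This gradient is taken in $L^2$, and not in the Cameron--Martin space.

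\begin{theorem}\label{thm:limit}
Suppose that Assumption A holds and $R(\mu||P)<\infty$. Then
\begin{equation}\label{eq:limit}
\lim_{h\to0}\frac{\Delta(h)}{h^2}=\frac1{24}\,\I(\mu||P)\quad\text{in }[0,\infty].
\end{equation}
The limit is zero if and only if $\mu$ has the same conditional laws as $P$ given $(X_0,X_T)$. If it is finite, then
\begin{align}
\Delta_\sigma&=\frac1{24}\int_0^Th_\sigma(t)^2\,\Exp^\mu|\xi_t|^2\,dt+o(|\sigma|^2)&&\text{as }|\sigma|\to0,\label{eq:expansion}\\
\Delta(h)&\le\frac{h^2}{2(\pi^2-Kh^2)}\,\I(\mu||P)&&\text{for }Kh^2<\pi^2.\label{eq:jackson}
\end{align}
\end{theorem}

Section \ref{sec:prelim} collects facts about conditional laws and defines $\I$. Section \ref{sec:transport} proves the localization inequality and both theorems. In Section \ref{sec:cor} we characterize the polynomial rates, compare different meshes, and relate the sampling error to the stochastic heat equation. We close that section with a comparison to earlier results.

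\section{Preliminaries}\label{sec:prelim}

From now on $R(\mu||P)<\infty$. For $\sigma\in\J_*$ and $z\in\T_\sigma$, let $W_{|\sigma,z}$ be the law of independent Brownian bridges joining the points $z$. By Assumption A,
\[
P_{|\sigma,z}=N_\sigma(z)^{-1}e^{-V}W_{|\sigma,z}
\]
is a regular conditional probability of $P$ given $X_\sigma=z$. The normalizing factor $N_\sigma$ is positive and continuous. For a law $m$ on $\T_\sigma$, let $W^m$ and $P^m$ be the mixtures of these measures over $z\sim m$. If $\rho_\sigma=m$, the chain rule \cite[Lemma 2]{MF} gives
\begin{equation}\label{eq:chain}
R(\rho||P)=R_\sigma(\rho||P)+R(\rho||P^m).
\end{equation}
In particular, for $m=\mu_\sigma$ we have $\Delta_\sigma=R(\mu||P^m)$ and $R(P^m||P)=R_\sigma(\mu||P)$.

If $m=\rho_\sigma$ has bounded support, then also
\begin{equation}\label{eq:potential}
R(\rho||P^m)=R(\rho||W^m)+\Exp^\rho[V]+\Exp^m[\log N_\sigma].
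\end{equation}
The last term is finite and the other two are nonnegative. Moreover $\norm{X}^2$ has an exponential moment under $W^m$. Hence $V$ and $\norm{X}^2$ are $\rho$-integrable when $R(\rho||P^m)<\infty$. It follows that they are $\mu$-integrable on every set where $|X_0|+|X_T|$ is bounded.

Let $\K$ be the space of continuous, piecewise polynomial paths vanishing at $0$ and $T$. For $k\in\K$ we write $\partial_k$ for the derivative in the direction $k$, and $L_k(x)=\int_0^T\dot k_t\cdot dx_t$. Since $\dot k$ has bounded variation, $L_k$ is a continuous linear form on $\T$.

Take $e_1,\dots,e_n\in\K$ whose derivatives are orthonormal in $L^2$. Decompose a path as $x=r+\sum_iu_ie_i$, with $u_i=L_{e_i}(x)$. We call a set on which $r$ is constant a \emph{slice}. Under a Brownian bridge, $u$ is a standard Gaussian vector independent of $r$. Thus under $P$ the conditional density of $u$ given $r$ is proportional to $e^{-\psi_r(u)}$, where
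\begin{equation}\label{eq:slice}
\psi_r(u)=\tfrac12|u|^2+V\Big(r+\sum_iu_ie_i\Big).
\end{equation}
The same holds under $P^m$ if the $e_i$ vanish on $\sigma$.

Let $\C$ be the set of functions $f(x)=\phi(x_\gamma)$, $\gamma\in\J_*$, such that $\phi$ is smooth and bounded with bounded derivatives, and $f$ vanishes when $|x_0|+|x_T|$ is large. A \emph{test field} is a finite sum $\eta=\sum_if_ik_i$ with $f_i\in\C$ and $k_i\in\K$.

\begin{definition}\label{def:fisher}
We set
\begin{align*}
\Lambda(\eta)&=\sum_i\Exp^\mu\left[f_i\,(L_{k_i}+\partial_{k_i}V)-\partial_{k_i}f_i\right],\\
\I(\mu||P)&=\sup_\eta\left\{2\Lambda(\eta)-\Exp^\mu\norm{\eta}_2^2\right\},
\end{align*}
where the supremum is over all test fields.
\end{definition}

The expectations exist because $|\partial_kV|\le C_U\norm{k}(T+V)$. Each summand is bilinear in $(f_i,k_i)$, so $\Lambda$ is a well-defined linear form. Test fields are dense in $L^2(\mu;L^2)$. By the Riesz theorem, $\I(\mu||P)$ is finite exactly when there is $\xi\in L^2(\mu;L^2)$ with
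\begin{equation}\label{eq:ibp}
\Lambda(\eta)=\Exp^\mu\langle\xi,\eta\rangle\quad\text{for all test fields }\eta,
\end{equation}
and then $\I(\mu||P)=\Exp^\mu\norm{\xi}_2^2$.

\begin{remark}
The equation $\Lambda=0$ is the integration by parts formula which Roelly and Thieullen \cite{RT} use to characterize the laws having the bridges of $P$. If $\mu$ itself satisfies Assumption A, with potential $\tilde U$, this formula applied to $\mu$ gives $\I(\mu||P)=\Exp^\mu\int_0^T|\nabla(U-\tilde U)(t,X_t)|^2dt$.
\end{remark}

Finally, for $g\in L^2$ let $\Gamma_\sigma g$ be the path $k$ which vanishes on $\sigma$ and solves $-\ddot k=g$ on each cell. Then $\langle g,\Gamma_\sigma g\rangle=\norm{\dot k}_2^2$. Wirtinger's inequality states that $\norm{v}_2\le\pi^{-1}|\sigma|\,\norm{\dot v}_2$ for paths $v$ vanishing on $\sigma$. It gives the first of the bounds
\begin{equation}\label{eq:green}
0\le\Gamma_\sigma\le\pi^{-2}|\sigma|^2\ \text{ on }L^2,\qquad \norm{\Gamma_\sigma g}\le\tfrac18|\sigma|^2\norm{g},
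\end{equation}
and the second follows from the explicit Green function. Note that $\Gamma_\sigma\K\subset\K$. For fixed $g\in L^2$,
\begin{equation}\label{eq:twelve}
\langle g,\Gamma_\sigma g\rangle=\frac1{12}\int_0^Th_\sigma(t)^2|g_t|^2dt+o(|\sigma|^2).
\end{equation}
Indeed the two quadratic forms agree on functions which are constant on each cell, both are at most $|\sigma|^2\norm{g}_2^2$, and the cell averages of $g$ converge to $g$ in $L^2$.

\section{The Sampling Error using Optimal Transport}\label{sec:transport}

We first record a finite-dimensional inequality, whose proof is given in the Appendix. Here $\Ent(X)=-\int\rho\log\rho$ is the differential entropy of a vector $X$ with density $\rho$.

\begin{lemma}\label{lem:finite}
Let $X,Y$ be random vectors in $\R^n$ with finite second moments and finite differential entropies, coupled so as to minimize $\Exp|X-Y|^2$. For a symmetric matrix $0\le D\le\Id$, put $Z_D=X+D(Y-X)$. Then
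\begin{align}
\Ent(Z_D)+\Ent(Z_{\Id-D})&\ge\Ent(X)+\Ent(Y),\label{eq:four}\\
\Ent(Z_{s\Id})&\ge(1-s)\Ent(X)+s\Ent(Y),\qquad 0<s<1.\label{eq:mccann}
\end{align}
\end{lemma}

Part (a) of the next proposition is the localization inequality. Part (b) is a form of the known displacement convexity \cite{McC,AGS}, which the same construction provides.

\begin{proposition}\label{prop:IMS}
Let $\sigma\in\J_*$, and suppose that $R(\nu||P)<\infty$ and $\nu_\sigma=\mu_\sigma$. Among the couplings $(X,Y)$ of $\mu$ and $\nu$ with $X_\sigma=Y_\sigma$, there is one which minimizes $c=\Exp\norm{Y-X}_2^2\in[0,\infty]$ and has the following properties. For continuous $\chi:[0,T]\to[0,1]$, let $\mu^\chi$ be the law of the path $X_t+\chi(t)(Y_t-X_t)$.

(a) If $\omega>0$ and $\chi(t)=\sin^2(\omega t)$, then
\[
R(\mu^\chi||P)+R(\mu^{1-\chi}||P)\le R(\mu||P)+R(\nu||P)+\left(\omega^2+\tfrac K4\right)c.
\]

(b) If $\kappa=\pi^2/|\sigma|^2-K$ is positive and $s\in(0,1)$ is a constant, then
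\[
R(\mu^s||P)+\tfrac12s(1-s)\kappa c\le(1-s)R(\mu||P)+sR(\nu||P).
\]
\end{proposition}

\begin{proof}
Put $m=\mu_\sigma$, and divide $\T_\sigma$ into countably many bounded Borel sets $E_i$. For any $\rho$ with $\rho_\sigma=m$, \eqref{eq:chain} gives
\[
R(\rho||P)=R(m||P_\sigma)+\sum_im(E_i)R(\rho_i||P^{m_i}),
\]
where the index $i$ denotes conditioning on $X_\sigma\in E_i$. Every $\mu^\chi$ has marginal $m$, and the admissible couplings decompose in the same way. We may therefore assume that $m$ has bounded support and replace $P$ by $P^m$. Then $\mu$ and $\nu$ have finite entropy relative to $W^m$, and both integrate $V$ and $\norm{\cdot}^2$. We abbreviate $H(\rho)=R(\rho||W^m)$ and $H_\gamma(\rho)=R_\gamma(\rho||W^m)$.

\emph{Step 1: a finite grid.} Let $\gamma=\{t_0<\dots<t_n\}$ strictly contain $\sigma$, and put $\delta_j=t_j-t_{j-1}$. Writing $x_j$ for $x_{t_j}$, define
\[
\En(x)=\sum_{j=1}^n\frac{|x_j-x_{j-1}|^2}{2\delta_j},\qquad
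\norm{x}_\gamma^2=\sum_{j=1}^n\frac{\delta_j}2\left(|x_j|^2+|x_{j-1}|^2\right).
\]
Fix $X_\sigma=z$. Under $W^m$ the values on $\gamma\setminus\sigma$ have a Gaussian density proportional to $e^{-\En}$. The entropy of a square integrable vector $Z$ relative to this Gaussian is
\begin{equation}\label{eq:free}
\Exp[\En(Z)]-\Ent(Z)+\text{a constant depending on }z.
\end{equation}
For $m$-a.e.\ $z$, the conditional laws of these values under $\mu$ and $\nu$ have finite relative entropy. They therefore have finite second moments and differential entropies. Couple them optimally for the cost $\norm{\cdot}_\gamma^2$. This can be done measurably in $z$ \cite[Corollary 5.22]{Vil}. The cost becomes Euclidean after a diagonal rescaling, which commutes with multiplication by $\chi$ and changes $\Ent$ by a constant. Lemma \ref{lem:finite} thus applies when $D$ is multiplication by $\chi$.

We now compare the energies. Let $v=Y-X$, $a_j=\sin\omega t_j$ and $b_j=\cos\omega t_j$. Since $\En$ is quadratic, for $\chi$ as in (a) we have
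\[
\En(X+\chi v)+\En(X+(1-\chi)v)-\En(X)-\En(Y)=-\sum_j\frac{q_j}{\delta_j},
\]
where
\begin{align*}
q_j&=(a_j^2v_j-a_{j-1}^2v_{j-1})\cdot(b_j^2v_j-b_{j-1}^2v_{j-1})\\
&=|a_jb_jv_j-a_{j-1}b_{j-1}v_{j-1}|^2-(a_jb_{j-1}-a_{j-1}b_j)^2\,v_j\cdot v_{j-1}.
\end{align*}
As $a_jb_{j-1}-a_{j-1}b_j=\sin\omega\delta_j$, we obtain $-\sum_jq_j/\delta_j\le\omega^2\norm{v}_\gamma^2$. This bound contains no increments of $v$, which is what allows us to refine the grid.

For constant $s$ we have
\[
\En(X+sv)=(1-s)\En(X)+s\En(Y)-s(1-s)\En(v).
\]
The polygonal interpolation $v^\gamma$ of $v$ vanishes on $\sigma$. Hence Wirtinger's inequality gives $\En(v)\ge\frac{\pi^2}{2|\sigma|^2}\norm{v^\gamma}_2^2$.

Integrate over $z$. Extend the coupling of $\mu_\gamma$ and $\nu_\gamma$ to a coupling $\Pi_\gamma$ of $\mu$ and $\nu$, by drawing each path from its conditional law given its values on $\gamma$. Let $\mu^{\chi,\gamma}$ be the interpolated laws under $\Pi_\gamma$. From \eqref{eq:four}, \eqref{eq:mccann} and \eqref{eq:free},
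\begin{align}
H_\gamma(\mu^{\chi,\gamma})+H_\gamma(\mu^{1-\chi,\gamma})&\le H(\mu)+H(\nu)+\omega^2\,\Exp^{\Pi_\gamma}\norm{v}_\gamma^2,\label{eq:grida}\\
H_\gamma(\mu^{s,\gamma})+\frac{s(1-s)\pi^2}{2|\sigma|^2}\Exp^{\Pi_\gamma}\norm{v^\gamma}_2^2&\le(1-s)H(\mu)+sH(\nu).\label{eq:gridb}
\end{align}

\emph{Step 2: refining the grid.} Take nested grids $\gamma_l$ with $|\gamma_l|\to0$. The couplings $\Pi_{\gamma_l}$ have fixed marginals, so they converge weakly along a subsequence. Under the limit $\Pi$ we still have $X_\sigma=Y_\sigma$.

Let $o_\gamma(x)$ be the largest oscillation of $x$ on a cell of $\gamma$. Both $\norm{v}_\gamma^2$ and $\norm{v^\gamma}_2^2$ differ from $\norm{v}_2^2$ by at most
\[
2T\left(\norm{X}+\norm{Y}\right)\left(o_\gamma(X)+o_\gamma(Y)\right).
\]
By the Cauchy--Schwarz inequality, the mean of this bound tends to zero uniformly over all couplings of $\mu$ and $\nu$. Also $\norm{v}_2^2$ is continuous, and uniformly integrable over these couplings. So both expectations in \eqref{eq:grida} and \eqref{eq:gridb} tend to $c=\Exp^\Pi\norm{v}_2^2$. Since $\Pi_\gamma$ minimizes $\Exp\norm{v}_\gamma^2$ among admissible couplings, the same uniform estimate shows that $\Pi$ minimizes $\Exp\norm{v}_2^2$.

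For fixed $i$, weak lower semicontinuity and monotonicity in the grid give
\[
H_{\gamma_i}(\mu^\chi)\le\liminf_lH_{\gamma_i}(\mu^{\chi,\gamma_l})\le\liminf_lH_{\gamma_l}(\mu^{\chi,\gamma_l})
\]
for every continuous $\chi$. The left side increases to $H(\mu^\chi)$ as $i\to\infty$. We conclude that (a) and (b) hold with $W^m$ in place of $P$ and with $K=0$.

\emph{Step 3: the potential.} At each time $t$, semiconvexity gives
\[
U(t,X_t+\chi v_t)\le(1-\chi)U(t,X_t)+\chi U(t,Y_t)+\tfrac K2\chi(1-\chi)|v_t|^2,
\]
where $\chi=\chi(t)$. For (a), add this to the same inequality for $1-\chi$ and use $\chi(1-\chi)\le\frac14$. For (b), take $\chi=s$. Integrating, and applying \eqref{eq:potential}, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $R(\nu||P)$ and $\W(\mu,\nu)$ be finite. Apply Proposition \ref{prop:IMS}(a) with $\sigma=\{0,T\}$ and $\omega=\pi/h$, so that $c=\W(\mu,\nu)^2$. The displacement $\chi(Y-X)$ vanishes on $\alpha_h$, and $(1-\chi)(Y-X)$ vanishes on $\beta_h$. Thus $\mu^\chi$ and $\mu^{1-\chi}$ have the same marginals as $\mu$ on these respective partitions. It follows that
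\[
R_{\alpha_h}(\mu||P)+R_{\beta_h}(\mu||P)\le R(\mu||P)+R(\nu||P)+\lambda_h\W(\mu,\nu)^2.
\]
Taking the infimum over $\nu$ yields $G(\lambda_h)\le\Delta_{\alpha_h}+\Delta_{\beta_h}$. Both partitions have mesh at most $h$, so this is at most $2\Delta(h)$.

Now let $\lambda>0$, and let $\sigma$ be such that $\kappa=\pi^2/|\sigma|^2-K>0$. Apply Proposition \ref{prop:IMS}(b) to $\nu=P^m$, where $m=\mu_\sigma$. It shows that $c<\infty$. Since $R(\nu||P)=R_\sigma(\mu||P)$ and $\W(\mu,\mu^s)^2\le s^2c$, it also gives
\[
G(\lambda)\ge R(\mu||P)-R(\mu^s||P)-\lambda s^2c\ge s\Delta_\sigma+\left(\tfrac12(1-s)\kappa-\lambda s\right)sc.
\]
The last term vanishes for $s=\kappa/(\kappa+2\lambda)$. This value increases with $\kappa$, so the supremum over $|\sigma|\le h$ gives
\begin{equation}\label{eq:lower}
G(\lambda)\ge\frac{\pi^2-Kh^2}{\pi^2-Kh^2+2\lambda h^2}\,\Delta(h)\qquad(\lambda>0,\ Kh^2<\pi^2).
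\end{equation}
For $\lambda=\lambda_h$ the denominator is at most $3\pi^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

We need two lemmas. The first describes the effect of a small displacement.

\begin{lemma}\label{lem:perturb}
Fix $f_1,\dots,f_n\in\C$. For $k_1,\dots,k_n\in\K$, put $\eta=\sum_if_ik_i$ and $\epsilon=\max_i\norm{k_i}$. Let $\nu$ be the image of $\mu$ under $\Theta(x)=x-\eta(x)$. Then
\[
R(\mu||P)-R(\nu||P)=\Lambda(\eta)-\tfrac12\Exp^\mu\norm{\dot\eta}_2^2+o(\epsilon)
\]
as $\epsilon\to0$, uniformly in the choice of the $k_i$.
\end{lemma}

\begin{proof}
Use the slices parallel to the span of the $k_i$. The map $\eta$ has Lipschitz constant $O(\epsilon)$ on $\T$. For small $\epsilon$, $\Theta$ is therefore a diffeomorphism of each slice. Its Jacobian is $\det(\Id-M)$, where $M_{ij}=\partial_{k_j}f_i=O(\epsilon)$. By \eqref{eq:slice} and a change of variables on each slice, for $\mu$-a.e.\ $x$,
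\begin{multline*}
\log\frac{d\mu}{dP}(x)-\log\frac{d\nu}{dP}(\Theta x)\\
=\log\det(\Id-M)+\sum_if_iL_{k_i}-\tfrac12\norm{\dot\eta}_2^2+V(x)-V(x-\eta).
\end{multline*}
The right side vanishes outside a fixed set on which $|x_0|+|x_T|$ is bounded. Its first term is $-\sum_i\partial_{k_i}f_i+O(\epsilon^2)$. For a constant $C$ depending only on the $f_i$,
\[
\Big|V(x)-V(x-\eta)-\sum_if_i\partial_{k_i}V\Big|
\le C\epsilon\int_0^T\sup_{|y|\le C\epsilon}|\nabla U(t,x_t+y)-\nabla U(t,x_t)|\,dt.
\]
The integral tends to zero for each $x$. Assumption A implies $1+U(t,x+y)\le e^{C_U|y|}(1+U(t,x))$, so the integral is also bounded by a multiple of $T+V(x)$. This is $\mu$-integrable on the set in question, and we conclude by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:LSI}
Suppose that $\I(\mu||P)<\infty$. If $K|\sigma|^2<\pi^2$, then
\[
\Delta_\sigma\le\frac12\left(1-\frac{K|\sigma|^2}{\pi^2}\right)^{-1}\Exp^\mu\langle\xi,\Gamma_\sigma\xi\rangle.
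\]
If $\I(\mu||P)=0$, then $\Delta_\sigma=0$ for every $\sigma\in\J_*$.
\end{lemma}

\begin{proof}
Let $m=\mu_\sigma$. List the Schauder functions of all cells of $\sigma$, in all coordinate directions and by increasing level, as $e_1,e_2,\dots$. They form an orthonormal basis, for the product $\langle\dot e,\dot e'\rangle$, of the $H^1$ paths vanishing on $\sigma$. Put $u_i=L_{e_i}(X)$. Each $u_i$ is a linear function of finitely many values of $X$. Since $\langle g,e_i\rangle$ is the $i$-th coefficient of $\Gamma_\sigma g$ in this basis,
\begin{equation}\label{eq:parseval}
\sum_i\langle g,e_i\rangle^2=\langle g,\Gamma_\sigma g\rangle,\qquad g\in L^2.
\end{equation}

The remainder $r=X-\sum_{i\le n}u_ie_i$ generates the same $\sigma$-algebra $\G_n$ as $X_\sigma$ and $(u_i)_{i>n}$. Let $\mu_{|r}$ and $P_{|r}$ be the conditional laws of $(u_1,\dots,u_n)$ under $\mu$ and $P^m$. By the chain rule,
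\begin{equation}\label{eq:tail}
\Delta_\sigma=R(\mu||P^m)=R_{\G_n}(\mu||P^m)+\Exp^\mu\left[R(\mu_{|r}||P_{|r})\right].
\end{equation}
We claim that the first term on the right tends to zero. Under $W^m$ the variables $X_\sigma,u_1,u_2,\dots$ are independent. By the zero-one law, $\bigcap_n\G_n$ is generated by $X_\sigma$ up to null sets, and this remains true for the equivalent measure $P^m$. Let $F=d\mu/dP^m$. The reverse martingale $F_n=\Exp^{P^m}[F|\G_n]$ then converges to $\Exp^{P^m}[F|X_\sigma]=1$. The variables $F_n\log F_n$ are uniformly integrable, since they lie between $-1/e$ and $\Exp^{P^m}[F\log F|\G_n]$. This proves the claim.

For the second term, apply \eqref{eq:ibp} to
\[
\eta=\phi(u_1,\dots,u_n)\,\zeta(X_\sigma,u_{n+1},\dots,u_l)\,e_i,\qquad i\le n<l,
\]
with $\phi$ and $\zeta$ smooth and compactly supported. The functions $\zeta$ generate $\G_n$, and $\partial_{e_i}\zeta=0$. Moreover $L_{e_i}+\partial_{e_i}V=\partial_i\psi_r$. Hence, for $\mu$-a.e.\ $r$,
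\[
\int(\phi\,\partial_i\psi_r-\partial_i\phi)\,d\mu_{|r}=\int\phi\,\langle\xi,e_i\rangle\,d\mu_{|r}.
\]
This holds first for a countable dense family of $\phi$, and then for all $\phi\in C_c^1(\R^n)$. By \eqref{eq:slice}, it says that $q=d\mu_{|r}/dP_{|r}$ has weak derivatives $\partial_iq=q\langle\xi,e_i\rangle$.

If $\xi=0$ then $q=1$, and \eqref{eq:tail} gives $\Delta_\sigma=0$. In general, Wirtinger's inequality gives $\nabla^2\psi_r\ge\theta\,\Id$ with $\theta=1-K|\sigma|^2/\pi^2$. When $\theta>0$, the Bakry--\'Emery logarithmic Sobolev inequality \cite[Section 5.7]{BGL} states that
\[
R(\mu_{|r}||P_{|r})\le\frac1{2\theta}\int\frac{|\nabla q|^2}{q}\,dP_{|r}
=\frac1{2\theta}\int\sum_{i\le n}\langle\xi,e_i\rangle^2\,d\mu_{|r}.
\]
Insert this in \eqref{eq:tail}, use \eqref{eq:parseval}, and let $n\to\infty$.
\end{proof}

We can now complete the proof of Theorem \ref{thm:limit}.

\begin{proof}
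Suppose first that $\I(\mu||P)<\infty$. Then \eqref{eq:jackson} follows from Lemma \ref{lem:LSI} and \eqref{eq:green}. Fix a test field $\eta$. The map $x\mapsto x-\Gamma_\sigma\eta(x)$ does not change $x_\sigma$, so the image of $\mu$ has relative entropy at least $R_\sigma(\mu||P)$. By \eqref{eq:green}, Lemma \ref{lem:perturb} applies with $\epsilon=O(|\sigma|^2)$. It gives
\begin{align*}
\Delta_\sigma&\ge\Exp^\mu\langle\xi,\Gamma_\sigma\eta\rangle-\tfrac12\Exp^\mu\langle\eta,\Gamma_\sigma\eta\rangle+o(|\sigma|^2)\\
&\ge\tfrac12\Exp^\mu\langle\xi,\Gamma_\sigma\xi\rangle-\frac{|\sigma|^2}{2\pi^2}\Exp^\mu\norm{\xi-\eta}_2^2+o(|\sigma|^2).
\end{align*}
We may take $\eta$ arbitrarily close to $\xi$. Together with Lemma \ref{lem:LSI}, this shows that $\Delta_\sigma=\frac12\Exp^\mu\langle\xi,\Gamma_\sigma\xi\rangle+o(|\sigma|^2)$. Now \eqref{eq:expansion} follows from \eqref{eq:twelve} by dominated convergence. It implies \eqref{eq:limit}, because $h_\sigma\le h$ whenever $|\sigma|\le h$, while $h_{\alpha_h}=h$ outside the last cell.

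Suppose next that $\I(\mu||P)=\infty$. Fix a test field $\eta$, and take for $\nu$ the image of $\mu$ under $x\mapsto x-\eta(x)/(2\lambda)$. As $\lambda\to\infty$, Lemma \ref{lem:perturb} gives
\[
G(\lambda)\ge\frac1{4\lambda}\left(2\Lambda(\eta)-\Exp^\mu\norm{\eta}_2^2\right)+o(1/\lambda).
\]
Since $\eta$ is arbitrary, $\lambda G(\lambda)\to\infty$. By Theorem \ref{thm:main}, $\Delta(h)/h^2\to\infty$.

Finally, if the limit is zero, then $\Delta_{\{0,T\}}=0$ by Lemma \ref{lem:LSI}. By \eqref{eq:chain} this means that $\mu$ has the bridges of $P$. Conversely, in that case every $\Delta_\sigma$ is zero.
\end{proof}

\section{Some Corollaries}\label{sec:cor}

We continue to assume that Assumption A holds and that $R(\mu||P)<\infty$. The first corollary characterizes each polynomial rate in \eqref{eq:sup}.

\begin{corollary}\label{cor:holder}
Let $0<p\le2$. Then $\Delta(h)=O(h^p)$ as $h\to0$ if and only if there is a constant $C>0$ such that
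\[
R(\mu||P)\le R(\nu||P)+C\,\W(\mu,\nu)^{2p/(2+p)}\qquad\text{for all }\nu\in\M(\T).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the first condition is equivalent to $G(\lambda)=O(\lambda^{-p/2})$ as $\lambda\to\infty$. Since $G$ is bounded, this means that $G(\lambda)\le C'\lambda^{-p/2}$ for all $\lambda>0$. In that case, with $w=\W(\mu,\nu)$,
\[
R(\mu||P)-R(\nu||P)\le\inf_{\lambda>0}\left(C'\lambda^{-p/2}+\lambda w^2\right)=Cw^{2p/(2+p)}.
\]
Conversely, the stated inequality bounds $G(\lambda)$ by $\sup_{w\ge0}(Cw^{2p/(2+p)}-\lambda w^2)$, which is a multiple of $\lambda^{-p/2}$.
\end{proof}

\begin{remark}
Let $P$ be Wiener measure. Let $\mu$ be the law of $dX_t=b(t,X_t)dt+dB_t$ with the same initial law. Suppose that $b$ is bounded and $|b(t,y)-b(s,x)|\le C(|y-x|+|t-s|^{1/2})^p$ for some $p\in(0,1]$; it need not be a gradient. Testing the variational formula for $R_\sigma$ with the log-density of the Euler scheme gives
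\[
\Delta_\sigma\le\frac12\Exp^\mu\int_0^T\left|b(t,X_t)-b(\underline\sigma(t),X_{\underline\sigma(t)})\right|^2dt=O(|\sigma|^p),
\]
where $\underline\sigma(t)$ is the last point of $\sigma$ before $t$. Corollary \ref{cor:holder} turns this elementary estimate into a lower bound for the entropy of every law close to $\mu$ in $\W$.
\end{remark}

The next corollary shows that refining the mesh reduces the error at most quadratically, also before any limit is taken.

\begin{corollary}\label{cor:scales}
If $0<h\le l$ and $Kl^2<\pi^2$, then
\[
\Delta(l)\le\frac{1+2l^2/h^2}{1-Kl^2/\pi^2}\left(\Delta_{\alpha_h}+\Delta_{\beta_h}\right).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:lower} at mesh $l$ with $\lambda=\lambda_h$. Its denominator is at most $\pi^2(1+2l^2/h^2)$. Then bound $G(\lambda_h)$ by \eqref{eq:main}.
\end{proof}

Suppose now that $K=0$ and that the endpoints are deterministic under $P$. Then $P$ is a log-concave measure of full support on $L^2$. On laws absolutely continuous with respect to $P$, the distance $\W$ is the usual quadratic Wasserstein distance of $L^2$. Let $(Q_\tau)$ be the Markov semigroup of the Dirichlet form $\int\norm{\nabla f}_2^2\,dP$. For $U=0$ it is the semigroup of the stochastic heat equation
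\[
\partial_\tau y=\partial_t^2y+\sqrt2\,\dot B,
\]
where $\dot B$ is space-time white noise and the values at $t=0,T$ are fixed. Ambrosio, Savar\'e and Zambotti \cite{ASZ} prove, for log-concave measures on a separable Hilbert space, that this semigroup is the Wasserstein gradient flow of the relative entropy. In particular it satisfies the integrated evolution variational inequality
\begin{equation}\label{eq:EVI}
\W(\mu Q_\tau,\nu)^2-\W(\mu,\nu)^2\le2\tau\left(R(\nu||P)-R(\mu Q_\tau||P)\right)
\end{equation}
for all $\nu$ of finite entropy.

\begin{corollary}\label{cor:SHE}
Suppose that $K=0$ and that $P$ has deterministic endpoints. For every $h>0$, with $\tau=h^2/(4\pi^2)$,
\[
\tfrac15\Delta(h)\le R(\mu||P)-R(\mu Q_\tau||P)\le4\Delta(h).
\]
\end{corollary}

\begin{proof}
Call the middle quantity $D$. Dropping the first term of \eqref{eq:EVI} gives $D\ge G(1/(2\tau))$, and this is at least $\Delta(h)/5$ by \eqref{eq:lower}. Taking $\nu=\mu$ in \eqref{eq:EVI} gives $\W(\mu,\mu Q_\tau)^2\le2\tau D$. Hence $G(\pi^2/h^2)\ge D/2$, and Theorem \ref{thm:main} gives $D\le4\Delta(h)$.
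\end{proof}

\begin{remark}
Let $P$ be one-dimensional Wiener measure started at zero, and let $\mu$ be its translate by a Cameron--Martin path $k$. Then $2\Delta_\sigma$ is the squared $L^2$ distance from $\dot k$ to the functions which are constant on each cell. If $k$ is polygonal with one corner at $T/2$, then $\Delta(h)$ has order $h$, although $\Delta_\sigma=0$ whenever $T/2\in\sigma$. So a single partition would not suffice in \eqref{eq:main}.

Now take $k_t=\sin(\pi t/h)$ with $T/h$ an integer, so that $\Delta(h)=R(\mu||P)$. Here $\xi=-\ddot k$, and \eqref{eq:jackson} is an equality. A law $\nu$ with mean path $g$ has $R(\nu||P)\ge\frac12\norm{\dot g}_2^2$ and $\W(\mu,\nu)\ge\norm{k-g}_2$. The infimum defining $G(\lambda_h)$ is thus attained by the translate by $g=\frac23k$, and $G(\lambda_h)=\frac13\Delta(h)$. The constant $\frac13$ in Theorem \ref{thm:main} is therefore optimal.
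\end{remark}

\subsection{Comparison of our Results to Earlier Work}

Suppose that $P$ also satisfies the hypotheses of \cite{MF}. Let $A_\sigma$ be the value at the partition $\sigma$ of the integral formula in \cite[Theorem 1]{MF}, including the entropy at time zero. The proof given there shows that $R_\sigma(\mu||P)\le A_\sigma\le R(\mu||P)$. All our upper bounds on $\Delta_\sigma$ are therefore error bounds for that formula. The lower bounds do not transfer. For the translates in the last remark, $A_{\{0,T\}}$ already equals $R(\mu||P)$, whereas $\Delta(h)$ is not $o(h^2)$ unless $k$ is linear. The conditional action can thus be more accurate than the finite-dimensional entropies used to derive it.

The HWI inequality of Otto and Villani \cite{OV} bounds a difference of entropies by the Wasserstein distance and the Fisher information. It corresponds to $p=2$ in Corollary \ref{cor:holder}, and gives nothing when the Fisher information is infinite. The inequality
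\[
R(\mu||P)\le R(\nu||P)+\lambda_h\W(\mu,\nu)^2+2\Delta(h)
\]
of Theorem \ref{thm:main} replaces it by a quantity which is finite whenever the entropy is.

Block factorization inequalities bound the whole relative entropy by a sum of conditional entropies. They are known for lattice spin systems \cite{CP}, Gaussian fields \cite{CS} and log-concave measures \cite{ALZ}; the last paper also moves blocks of coordinates along transport maps. The case $l=T$ of Corollary \ref{cor:scales} is of this type. Theorem \ref{thm:main} gives more: it determines the order of the conditional entropies themselves, for each $\mu$ and at each small scale.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:finite}}

Inequality \eqref{eq:mccann} is due to McCann \cite{McC}. The determinant bound below is of the kind used in transport proofs of Brascamp--Lieb and matrix entropy power inequalities \cite{Bar,RZ}. Four-function inequalities related to \eqref{eq:four} appear in \cite{CM}.

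We use the following change of variables formula \cite[Theorem 4.4]{McC}. If the gradient of a convex function $\varphi$ maps a density $\rho$ to a density $\rho'$, then $\rho'(\nabla\varphi)\det\nabla^2\varphi=\rho$ holds $\rho$-a.e., where $\nabla^2\varphi$ is the Alexandrov Hessian.

By Brenier's theorem, $Y=\nabla\varphi(X)$ for a convex $\varphi$. Write $\rho_X,\rho_Y$ for the densities and $J=\nabla^2\varphi(X)$. Almost surely $\rho_Y(Y)\det J=\rho_X(X)$, and so $J$ is positive definite.

Assume first that $0<D<\Id$. Then $Z_D=D\nabla\tilde\varphi(X)$, where $\tilde\varphi(x)=\varphi(x)+\frac12x\cdot(D^{-1}-\Id)x$. This function is strongly convex, so its gradient has a Lipschitz inverse, and $Z_D$ has a density $\rho_D$. The change of variables formula gives
\[
\rho_D(Z_D)\det(\Id-D+DJ)=\rho_X(X).
\]

The matrix $\Id-D+DJ$ is similar to $\Id-D+D^{1/2}JD^{1/2}=ABA^{\top}$, where
\[
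A=\big((\Id-D)^{1/2}\ \ D^{1/2}\big),\qquad B=\begin{pmatrix}\Id&0\\0&J\end{pmatrix},\qquad AA^{\top}=\Id.
\]
Let $(y_i)$ be an orthonormal eigenbasis of $ABA^{\top}$. The vectors $w_i=A^{\top}y_i$ have unit length. By Jensen's inequality for the spectral measure of $B$,
\[
\log\det(\Id-D+DJ)=\sum_i\log(w_i\cdot Bw_i)\ge\sum_iw_i\cdot(\log B)w_i=\tr(D\log J).
\]
Consequently
\begin{equation}\label{eq:pointwise}
-\log\rho_D(Z_D)\ge-\log\rho_X(X)+\tr(D\log J).
\end{equation}

Recall that $\tr\log J=\log\rho_X(X)-\log\rho_Y(Y)$. Adding \eqref{eq:pointwise} for $D$ and $\Id-D$, and then taking expectations, gives \eqref{eq:four}. Taking $D=s\Id$ gives \eqref{eq:mccann}. The expectations are well defined, because a finite second moment makes the positive part of $-\log\rho_D(Z_D)$ integrable.

For general $D$, apply \eqref{eq:four} to $\epsilon\Id+(1-2\epsilon)D$ and let $\epsilon\to0$. The differential entropy is upper semicontinuous under convergence in mean square, so the inequality passes to the limit. \qed

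\end{document}
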